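\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{Worst-Case Equivalence Between Interpolation and SVMs:\\ Kernel Roughness and Input Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In several overparameterized random models, the hard-margin support vector machine (SVM) equals the minimum-norm interpolant of the labels. We ask how many samples a given kernel can take before this equality can fail at all. Let $N(k)$ be the largest $n$ such that the two solutions agree on every data set of at most $n$ points, whatever the locations and labels. For every Gaussian scale mixture in dimension $d\ge3$, we prove that $N(k)\asymp1/\gamma$, where $\gamma$ is the largest logarithmic slope of the variogram and the constants are universal. The lower bound holds on every metric space and allows arbitrarily ill-conditioned Gram matrices. The upper bound extends to every $\gamma$-H\"older translation-invariant kernel, so no weighting of Fourier features does better. The plane is exceptional. For the distance kernel $|x|^\gamma+|x'|^\gamma-|x-x'|^\gamma$ with small $\gamma$, the threshold is infinite on the line, of order $\gamma^{-1}\log(1/\gamma)$ in the plane, and of order $\gamma^{-1}$ in all higher dimensions.
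\end{abstract}

\section{Introduction}

A kernel classifier can be trained on labels $y_i\in\{-1,1\}$ by maximizing the margin, which gives the hard-margin SVM, or by ridgeless regression, which gives the minimum-norm interpolant (MNI). Muthukumar et al.~\cite{Muthukumar} found that the two procedures can return the same function. This is called \emph{support vector proliferation} (SVP). When it occurs, the SVM has a closed form, and any guarantee for the interpolant is also a guarantee for the SVM.

Kaushik, McRae, Davenport and Muthukumar~\cite{Kaushik} extended the theory from independent features to kernels. They draw both the inputs and the labels at random and impose three conditions. Two are concentration conditions, on the residual Gram matrix and on the covariance of the leading features. The third asks that an idealized \emph{survival operator}, which approximates the map from a function to its interpolant, shrink the target in $L_\infty$.

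The third condition suggests a different route. If the interpolation map \emph{itself} were an $L_\infty$ contraction, then SVP would follow with no concentration and no model for the labels. For how many samples does a given kernel have this property, wherever the samples lie? Equivalently (see Proposition~\ref{prop:basic}), how large is
\[
N(k):=\sup\{n:\ \text{SVM $=$ MNI on every labeled set of at most $n$ distinct points}\}\,?
\]
We call $N(k)$ the \emph{SVP number} of the kernel. It cannot be bounded below by comparing the Gram matrix, or its residual part, with a multiple of the identity. For a continuous kernel, these matrices become singular as two points merge. On $\R^d$ it cannot be raised by shrinking the bandwidth either, since the data can shrink too. We show that it is governed by the roughness of the kernel, with a correction in low dimension.

\subsection{Contributions}

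\paragraph{SVP for all designs and all labels} We associate an index $\gamma$ with each Gaussian scale mixture. It equals the H\"older exponent for $\exp(-|x-x'|^\gamma)$ and for rough Mat\'ern kernels. In Section~\ref{sec:suff} we show that SVP holds on every data set with $n\le c/\gamma$ points, in every metric space.

\paragraph{A matching converse in dimension three and above} In Section~\ref{sec:conv} we show that some data set of $C/\gamma$ points violates SVP. The same is true for every $\gamma$-H\"older kernel built from Fourier features, however anisotropic its weights. For the standard examples, a uniform random design of size $C_d/\gamma$ is already likely to admit a violating labeling.

\paragraph{A logarithmic gain in the plane} In Section~\ref{sec:plane} we determine the order of the SVP number of rough distance kernels in every dimension. In the plane it is $\gamma^{-1}\log(1/\gamma)$. Thus the restriction on the dimension in our converse is necessary.

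\subsection{Related Work}

\paragraph{Support vector proliferation} Sufficient conditions are known for Gaussian, sub-Gaussian and Haar features~\cite{Muthukumar,Hsu}, for mixture models~\cite{Wang,Cao}, and for bounded orthonormal systems~\cite{Kaushik}. Converses are known for independent features~\cite{Hsu,Ardeshir}. All of these results concern random designs, although one result of~\cite{Muthukumar} covers all labelings simultaneously. Our starting point is the leave-one-out criterion of Hsu, Muthukumar and Xu~\cite{Hsu}.

SVP has also been noted for equispaced Fourier designs~\cite{Muthukumar} and for bandwidths far below the spacing of the data~\cite{Paccolat}. Both observations depend on the design. McRae et al.~\cite{McRae} show how nearby sample points destroy the conditioning of the residual Gram matrix for Fourier features. To our knowledge, the sample size up to which SVP holds uniformly over designs has not been studied.

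\paragraph{Potential theory and inverses of kernel matrices} SVP for all labelings means that the inverse Gram matrix is diagonally dominant. The link between such matrices and contractions goes back to Beurling and Deny~\cite{BD}, and Proposition~\ref{prop:basic} is an elementary case of it. Diagonal dominance of the inverse is known for strictly ultrametric matrices~\cite{MMS}. It is also known for rough distance kernels on the line, which are Green functions of killed stable processes (see~\cite{Eisenbaum}). The case $d=1$ of Theorem~\ref{thm:plane} is therefore classical, and we include it for comparison.

Results on resistance forms, such as~\cite{Sasaya}, indicate that exact Green function structure is confined to low dimension. They do not say how many points are needed to detect its absence. The closest analogue of Theorem~\ref{thm:suff} that we know is due to Deza and Maehara~\cite{DM}: every $n$-point metric, raised to a power of order $1/n$, is Euclidean. That is a statement about positive definiteness, whereas we need entrywise control of the inverse. Our proofs also use three classical devices: extremal isotropic positions~\cite{GM}, maximal energy measures~\cite{Bjorck} together with Kelvin inversion, and Moser's logarithmic gradient estimate~\cite{Moser}.

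\section{Background and setup}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\one$ for the all-ones vector, $e_i$ for the canonical basis vectors, and $a_+=\max(a,0)$. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless stated otherwise. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when $a\lesssim b\lesssim a$.

\subsection{Interpolation and the kernel SVM}
Let $k$ be a kernel on a set $X$, with reproducing kernel Hilbert space $\Hk$, and let $k_x=k(x,\cdot)$. Given a set $A=\{x_1,\dots,x_n\}$ of distinct points and $y\in\{-1,1\}^n$, the two procedures are
\[
\text{MNI:}\ \ \min_{f\in\Hk}\|f\|_\Hk\ \text{ s.t. } f(x_i)=y_i,
\qquad\quad
\text{SVM:}\ \ \min_{f\in\Hk}\|f\|_\Hk\ \text{ s.t. } y_if(x_i)\ge1 .
\]
Let $K=[k(x_i,x_j)]$. We call $A$ an \emph{SVP set} if $K$ is positive definite and the two solutions coincide for every $y$. (If $K$ is singular, some labeling cannot be interpolated.) Thus $N(k)$ is the supremum of the $n$ for which all sets of at most $n$ points are SVP sets. Whether $A$ is an SVP set depends only on $K$, so the notion makes sense even if $k$ is positive definite only on $A$.

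We write $Q=K^{-1}$ and $E_A(u)=u^\top Qu$. The latter is the least squared norm of a function in $\Hk$ with values $u$ on $A$. For a vector-valued function, $E_A$ is summed over the coordinates.

\section{Main results}

We first describe the kernels that we consider. We then state the sufficient condition, its converse, and the refinement in the plane.

\subsection{Kernel models}
\begin{enumerate}
\item \textbf{Gaussian scale mixtures.} On a metric space $(X,\rho)$, let $k(x,x')=\varphi(\rho(x,x'))$, where
\begin{equation}\label{eq:mix}
\varphi(r)=\int_0^1\exp\bigl(-r^2/\ell(t)^2\bigr)\,dt
\end{equation}
and $\ell:(0,1)\to(0,\infty)$ is nondecreasing. By Schoenberg's theorem~\cite{Sch38}, these are exactly the continuous profiles with $\varphi(0)=1$ and $\varphi(\infty)=0$ that are positive definite on every $\R^d$. The \emph{variogram} is $\psi=1-\varphi$, and the \emph{index} is
\[
\gamma(\varphi):=\sup_{r>0}\frac{r\psi'(r)}{\psi(r)}\in(0,2].
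\]
It is the least $\gamma$ for which $\psi(r)/r^\gamma$ is nonincreasing.

\item \textbf{Fourier kernels.} For a symmetric measure $\Lambda$ on $\R^d$ and $\iota\in\{0,1\}$, let
\begin{equation}\label{eq:fourier}
k(x,x')=\int\bigl(e^{\ii\xi\cdot x}-\iota\bigr)\bigl(e^{-\ii\xi\cdot x'}-\iota\bigr)\,d\Lambda(\xi).
\end{equation}
For $\iota=0$ we take $\Lambda$ finite. This gives all continuous translation-invariant kernels on $\R^d$ and, when $\Lambda$ is supported on $2\pi\mathbf{Z}^d$, on the torus. For $\iota=1$ we require $\int\min(1,|\xi|^2)\,d\Lambda<\infty$ and remove the origin from the input space. We call $k$ \emph{$\gamma$-H\"older} if $\int(1-\cos\xi\cdot x)\,d\Lambda(\xi)=O(|x|^\gamma)$ as $x\to0$.
\end{enumerate}

\subsection{A general condition for SVM equivalence}\label{sec:suff}

\begin{theorem}[SVP for all designs and labels]\label{thm:suff}
There is a universal constant $c>0$ with the following property. Let $\varphi$ be as in \eqref{eq:mix} and suppose that
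\[
n\,\gamma(\varphi)\le c.
\]
Then any $n$ distinct points of any metric space form an SVP set for $\varphi(\rho(\cdot,\cdot))$. Moreover, $y_i(K^{-1}y)_i>0$ for all $i$ and all $y\in\{-1,1\}^n$, so every point has a nonzero dual variable.
\end{theorem}

The points may cluster at any number of scales, and the condition number of $K$ may be arbitrarily large.

One can read $1/\gamma$ as an effective rank. For example, the Fourier weights $\lambda_\xi=(1+|\xi|^2)^{-(d+\gamma)/2}$ on a torus of fixed dimension have $\sum_\xi\lambda_\xi/\max_\xi\lambda_\xi$ of order $1/\gamma$. The hypothesis thus resembles the ``extreme shrinkage'' case of~\cite{Kaushik}, imposed at every length scale.

\subsection{Converse in dimension three and above}\label{sec:conv}

\begin{theorem}[Failure of SVP]\label{thm:conv}
There is a universal constant $C$ such that the following hold for all $d\ge3$.
\begin{enumerate}
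\item If $k(x,x')=\varphi(|x-x'|)$ on $\R^d$, with $\varphi$ as in \eqref{eq:mix}, then $N(k)\le C/\gamma(\varphi)$. Hence
\[
N(k)\asymp1/\gamma(\varphi).
\]
\item If $k$ is any $\gamma$-H\"older Fourier kernel in dimension $d$, with $0<\gamma\le2$, then $N(k)\le C/\gamma$.
\end{enumerate}
\end{theorem}

The second part needs no isotropy, monotonicity or lower bound on the weights, and $C$ does not depend on the H\"older constant.

\subsubsection{Implications for Mat\'ern and exponential power kernels}
For $0<\gamma\le1$, consider the profiles
\begin{equation}\label{eq:examples}
\varphi(r)=e^{-r^\gamma}
\qquad\text{and}\qquad
\varphi(r)=\frac1{\Gamma(\gamma/2)}\int_0^\infty e^{-r^2/(4s)}s^{\gamma/2-1}e^{-s}\,ds .
\end{equation}
The second is the Mat\'ern kernel of smoothness $\gamma/2$. The corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}[Worst-case and random designs]\label{cor:ex}
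Let $d\ge3$.
\begin{enumerate}
\item Both kernels in \eqref{eq:examples} have $N(k)\asymp1/\gamma$ on $\R^d$.
\item For either kernel, $n$ independent uniform points of $[0,1]^d$ form an SVP set with probability one if $n\le c/\gamma$. For every $n$, the probability is at most $2e^{-c_d\gamma n}$, where $c_d>0$ depends only on $d$.
\item Among Fourier kernels on $\R^d$ with $N(k)\ge n\ge2$, the supremum of the H\"older exponents is of order $1/n$.
\end{enumerate}
\end{corollary}

So the threshold is not caused by unusual designs. Beyond it, a guarantee of SVP for these kernels must use some information about the labels, as the generative model of~\cite{Kaushik} does.

\subsection{Improvement in the plane}\label{sec:plane}
The \emph{distance kernel} on $\R^d\setminus\{0\}$ is
\[
k_\gamma(x,x')=|x|^\gamma+|x'|^\gamma-|x-x'|^\gamma .
\]
It is the kernel behind the energy distance~\cite{Sejdinovic}, and it is strictly positive definite for $0<\gamma<2$~\cite{Sch37}. It has the form \eqref{eq:fourier} with $\iota=1$ and $d\Lambda$ proportional to $|\xi|^{-d-\gamma}d\xi$.

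\begin{theorem}[SVP number of distance kernels]\label{thm:plane}
There is a universal $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$,
\[
N(k_\gamma)=\infty\ \ (d=1),\qquad
N(k_\gamma)\asymp\frac{\log(1/\gamma)}{\gamma}\ \ (d=2),\qquad
N(k_\gamma)\asymp\frac1\gamma\ \ (d\ge3).
\]
\end{theorem}

The planar upper bound is attained by about $\log(1/\gamma)$ concentric regular polygons, each with order $1/\gamma$ vertices. It carries over to the earlier examples.

\begin{corollary}[Standard kernels in the plane]\label{cor:plane}
For $\gamma\le\gamma_0$, both kernels in \eqref{eq:examples} satisfy $\gamma^{-1}\lesssim N(k)\lesssim\gamma^{-1}\log(1/\gamma)$ on $\R^2$.
\end{corollary}

\section{Proofs of main theorems}

\subsection{Overview of analysis}
We begin with the criterion of~\cite[Lemma 1]{Hsu}, maximized over the labels, and two of its consequences.

\begin{proposition}\label{prop:basic}
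If $K$ is positive definite, the following are equivalent:
\begin{enumerate}
\item $A$ is an SVP set.
\item $Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|$ for all $i$.
\item For all $i$ and $u\in\R^n$, the minimum-norm interpolant of $(u_j)_{j\ne i}$ has absolute value at most $\max_{j\ne i}|u_j|$ at $x_i$.
\end{enumerate}
In that case every subset of $A$ is an SVP set, and for vector-valued functions $F,G$ on $A$,
\begin{equation}\label{eq:compare}
|G(x)\pm G(x')|\le|F(x)\pm F(x')|\ \text{ for all }x,x'\in A\text{ and both signs}
\quad\Longrightarrow\quad E_A(G)\le E_A(F).
\end{equation}
\end{proposition}

\begin{proof}
By the KKT conditions, the interpolant $\sum_i(Qy)_ik_{x_i}$ solves the SVM problem if and only if $y_i(Qy)_i\ge0$ for all $i$. The minimum of $y_i(Qy)_i$ over $y$ is $Q_{ii}-\sum_{j\ne i}|Q_{ij}|$. By block inversion, the leave-one-out prediction at $x_i$ is $-\sum_{j\ne i}Q_{ij}u_j/Q_{ii}$. This proves the equivalences. The implication \eqref{eq:compare} follows from
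\[
u^\top Qu=\sum_{i<j}|Q_{ij}|\bigl(u_i+\operatorname{sign}(Q_{ij})u_j\bigr)^2+\sum_i\Bigl(Q_{ii}-\sum_{j\ne i}|Q_{ij}|\Bigr)u_i^2 .
\]

Finally, let $f$ be the SVM solution for a labeling $y$ of $A'\subset A$, and let $u$ be $f|_A$ clipped to $[-1,1]$. Then $u=y$ on $A'$. Clipping is odd and $1$-Lipschitz, so
\[
E_{A'}(y)\le E_A(u)\le E_A(f)\le\|f\|_\Hk^2 .
\]
Since the SVM solution is unique, it equals the interpolant on $A'$.
\end{proof}

To prove Theorem~\ref{thm:suff}, we add the Gaussians in \eqref{eq:mix} from the narrowest to the widest and follow the inverse Gram matrix along the way. To prove Theorem~\ref{thm:conv}, we contradict \eqref{eq:compare} with a smooth coordinate map $F$ and a map $G$ made of cluster indicators. For the planar lower bound in Theorem~\ref{thm:plane}, we reduce SVP to a minimum principle for sums of powers of distances.

\subsection{Adding one scale at a time}
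Fix distinct points $x_1,\dots,x_n$ and write $\gamma=\gamma(\varphi)$. We assume throughout that $n\gamma$ is small, and in particular that $n\gamma\le1/16$. A small index forces the bandwidth $\ell$ to grow quickly.

\begin{lemma}[Growth of the bandwidth]\label{lem:growth}
For $0<u\le t<1$, we have $\ell(u)/\ell(t)\le81\,(u/t)^{1/\gamma}$.
\end{lemma}

\begin{proof}
Put $r=\ell(t)$ and $z(s)=r^2/\ell(s)^2$. Then
\[
\psi(r)-t=\int_t^1(1-e^{-z})\,ds-\int_0^te^{-z}\,ds,
\qquad
r\psi'(r)=2\int_0^1ze^{-z}\,ds .
\]
We have $z\le1$ in the first integral and $z\ge1$ in the second, so both integrands are at most $e\cdot ze^{-z}$. Hence $|\psi(\ell(t))-t|\le2\gamma\psi(\ell(t))$ for every $t$, and
\[
\frac tu\le\frac{1+2\gamma}{1-2\gamma}\cdot\frac{\psi(\ell(t))}{\psi(\ell(u))}\le\frac{1+2\gamma}{1-2\gamma}\Bigl(\frac{\ell(t)}{\ell(u)}\Bigr)^\gamma .
\]
For $\gamma\le1/4$, the factor $(1+2\gamma)/(1-2\gamma)$ is at most $81^\gamma$.
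\end{proof}

Define
\[
z_{ij}(t)=\frac{\rho(x_i,x_j)}{\ell(t)},\qquad\Phi_{ij}(t)=e^{-z_{ij}(t)^2},\qquad K(t)=\int_0^t\Phi(u)\,du,
\]
so that $K(1)=K$. When $K(t)$ is invertible, let $Q=K(t)^{-1}$, $m=Q\one$, and $g_{ij}=-Q_{ij}$ for $i\ne j$. For every vector $v$,
\begin{equation}\label{eq:Qv}
(Qv)_i=m_iv_i+\sum_{a\ne i}g_{ia}(v_i-v_a).
\end{equation}
Given $\epsilon>0$, call $t\in(0,1)$ \emph{regular} if
\[
K(t)\succ0,\qquad m_i>0\ \text{ for all } i,\qquad |g_{ij}|\le\frac\epsilon n\,m_i\,z_{ij}^{-1/2}\ \text{ for all } i\ne j .
\]

\begin{lemma}[Evolution of the inverse]\label{lem:flow}
There is a universal $\epsilon>0$ such that $tm_i\le1$ at every regular time, and at almost every regular time
\[
|\dot m_i|\le\frac{2n}t\,m_i,\qquad
|\dot g_{ij}|\le2m_im_j\min(1,z_{ij}^{-1/2}),\qquad
\dot g_{ij}\ge\tfrac14m_im_j\ \text{ if }z_{ij}\le1 .
\]
\end{lemma}

\begin{proof}
The matrix $K(t)$ has nonnegative entries and diagonal $t$, so $K(t)m=\one$ gives $tm_i\le1$.

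Put $\Omega_{ij}=(1+z_{ij})^{-1/2}$ and $\delta_{ij}=\min(1,z_{ij})$. The triangle inequality gives $\Omega_{ia}\Omega_{aj}\le\Omega_{ij}$ and $|z_{ij}-z_{aj}|\le z_{ia}$. The function $e^{-z^2}$ and its derivative are both $O((1+z)^{-1/2})$, so
\[
|\Phi_{ij}-\Phi_{aj}|\le C\delta_{ia}(\Omega_{ij}+\Omega_{aj}).
\]
Applying this in either index and taking the geometric mean of the two bounds gives
\[
|\Phi_{ij}-\Phi_{aj}-\Phi_{ib}+\Phi_{ab}|\le C\sqrt{\delta_{ia}\delta_{jb}}\,(\Omega_{ij}+\Omega_{aj}+\Omega_{ib}+\Omega_{ab}).
\]
At a regular time, $|g_{ia}|\delta_{ia}\le|g_{ia}|\sqrt{\delta_{ia}}\le\sqrt2\,(\epsilon/n)m_i\Omega_{ia}$. Therefore
\begin{align*}
|g_{ia}|\,|\Phi_{ij}-\Phi_{aj}|&\le C(\epsilon/n)\,m_i\Omega_{ij},\\
|g_{ia}g_{jb}|\,|\Phi_{ij}-\Phi_{aj}-\Phi_{ib}+\Phi_{ab}|&\le C(\epsilon/n)^2\,m_im_j\Omega_{ij}.
\end{align*}
Apply \eqref{eq:Qv} in one index of $\Phi$, and then in both. For small enough $\epsilon$, summing over $a$ and $b$ yields
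\[
|(Q\Phi)_{ij}-m_i\Phi_{ij}|\le\tfrac1{10}m_i\Omega_{ij},
\qquad
|(Q\Phi Q)_{ij}-m_im_j\Phi_{ij}|\le\tfrac1{10}m_im_j\Omega_{ij}.
\]
Almost everywhere $\dot Q=-Q\Phi Q$, so $\dot m=-Q\Phi m$ and $\dot g_{ij}=(Q\Phi Q)_{ij}$. The three claims now follow, respectively, from $\sum_jm_j\le n/t$, from $\Phi_{ij},\Omega_{ij}\le\min(1,z_{ij}^{-1/2})$, and from $e^{-1}-\frac1{10}>\frac14$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
We may assume $n\ge2$. We first show that all times are regular.

Let $\rho_0$ be the smallest distance between the points. Then $K(t)/t=I+O(e^{-\rho_0^2/\ell(t)^2})$ entrywise, and $\ell(t)=O(t^{1/\gamma})$ as $t\to0$ by Lemma~\ref{lem:growth}. Hence $tm_i\to1$, $tg_{ij}=o(\ell(t)^{1/2})$ and $g_{ij}\to0$. In particular, all small times are regular.

Let $t^*\le1$ be maximal such that all $t<t^*$ are regular. By Lemma~\ref{lem:flow}, $Q$ stays bounded as $t\uparrow t^*$, so $K(t^*)\succ0$. Integrating the bound on $\dot m_i$ shows that $m_i(t^*)>0$ and
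\begin{equation}\label{eq:gronwall}
(u/t)^{2n}\le m_i(u)/m_i(t)\le(t/u)^{2n}\qquad(0<u\le t\le t^*).
\end{equation}
Now integrate the bound on $|\dot g_{ij}|$, using \eqref{eq:gronwall} and Lemma~\ref{lem:growth}. For $t\le t^*$ with $t<1$, we get
\begin{equation}\label{eq:improved}
|g_{ij}(t)|\le18\,\frac{m_i(t)m_j(t)}{z_{ij}(t)^{1/2}}\int_0^t\Bigl(\frac ut\Bigr)^{\frac1{2\gamma}-4n}du
\le72\gamma\,t\,\frac{m_i(t)m_j(t)}{z_{ij}(t)^{1/2}} .
\end{equation}
Since $tm_j\le1$, this improves the bound in the definition of regularity by a factor of two when $n\gamma\le\epsilon/144$. If $t^*<1$, continuity of $Q$ and monotonicity of $z_{ij}$ would make all times in a neighborhood of $t^*$ regular. Hence $t^*=1$, and in particular $K\succ0$.

It remains to control the negative parts of the $g_{ij}(1)$. Fix $i\ne j$ and let $t_0=\sup\{t<1:z_{ij}(t)>1\}$. Letting $t\uparrow t_0$ in \eqref{eq:improved} gives
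\[
g_{ij}(t_0)\ge-72\gamma\,t_0\,m_i(t_0)m_j(t_0).
\]
By Lemma~\ref{lem:flow}, $g_{ij}$ is nondecreasing on $[t_0,1]$. Put $t_1=(1+1/n)t_0$ and consider two cases.
\begin{enumerate}
\item Suppose $t_1\le1$. By \eqref{eq:gronwall}, $g_{ij}$ increases on $[t_0,t_1]$ by at least $t_0m_i(t_0)m_j(t_0)/(4e^4n)$. So $g_{ij}(1)\ge0$ when $n\gamma\le1/(288e^4)$.
\item Suppose $t_1>1$. Then $g_{ij}(1)\ge-72\gamma\,m_i(t_0)\ge-72e^2\gamma\,m_i(1)$, again by \eqref{eq:gronwall}.
\end{enumerate}
At $t=1$ we therefore have
\[
Q_{ii}-\sum_{j\ne i}|Q_{ij}|=m_i-2\sum_{j\ne i}(-g_{ij})_+\ge(1-144e^2n\gamma)\,m_i>0 .
\]
The left side is the minimum of $y_i(Qy)_i$ over $y$, and the theorem follows.
\end{proof}

\subsection{Packing clusters in dimension three and above}

\begin{lemma}[Packing inequality]\label{lem:pack}
Let an SVP set $A$ be partitioned into at least two nonempty clusters $A_a$. Let $\bar k_a$ be the average of $k_x$ over $A_a$, and let $\Delta_a=\min_{b\ne a}\|\bar k_a-\bar k_b\|_\Hk$. Suppose that $|F(x)+F(x')|\ge2\delta$ for all $x,x'\in A$, and that $|F(x)-F(x')|\ge\delta$ for $x,x'$ in different clusters. Then
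\[
\sum_a\Delta_a^{-2}\le2\delta^{-2}E_A(F).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:compare} with $G=(\delta/\sqrt2)e_a$ on $A_a$. This gives $\sum_aE_A(\one_{A_a})\le2\delta^{-2}E_A(F)$. Any $f$ equal to $\one_{A_a}$ on $A$ has $\langle f,\bar k_a-\bar k_b\rangle_\Hk=1$ for all $b\ne a$. Hence $E_A(\one_{A_a})\ge\Delta_a^{-2}$.
\end{proof}

For a Fourier kernel, put $d\Lambda'=\min(1,|\xi|^2)\,d\Lambda$, $V=\Lambda'(\R^d)$ and $\Sigma=\int_{|\xi|\le1}\xi\xi^\top d\Lambda$. We call the kernel \emph{$(\alpha,\kappa)$-balanced} if $V>0$ and
\begin{equation}\label{eq:balanced}
\Sigma\succeq\kappa^{-1}\alpha VI,
\qquad
\Lambda'\{|\xi|\le R\}\le\kappa\alpha V\log(2R)\quad\text{for all }R\ge1 .
\end{equation}

\begin{lemma}[Failure at a balanced scale]\label{lem:fail}
Let $d\ge3$ and $0<\alpha\le2$. For an $(\alpha,\kappa)$-balanced kernel, $n$ independent uniform points of $[0,1]^d$ form an SVP set with probability at most $2e^{-c\alpha n}$. In particular, $N(k)\le C/\alpha$. Here, and in the proof, constants depend only on $d$ and $\kappa$.
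\end{lemma}

\begin{proof}
Multiply the kernel by a constant so that $V=1$. Let
\[
F(x)=\int_{|\xi|\le1}\xi\sin(\xi\cdot x)\,d\Lambda(\xi).
\]
The map $x\mapsto(\cos\xi\cdot x-\iota,\ \sin\xi\cdot x)\in L_2(\Lambda;\R^2)$ is a feature map for $k$. So the coordinates of $F$ lie in $\Hk$, and their squared norms sum to at most $\tr\Sigma\le\kappa\alpha$. On the unit ball, the Jacobian of $F$ is symmetric and at least $\Sigma\cos1$. Since $F$ is odd,
\[
|F(x)\pm F(x')|\ge\frac\alpha{2\kappa}|x\pm x'|\qquad(|x|,|x'|\le1).
\]

Let $L\ge2$ be an integer and put $h=1/(4L\sqrt d)$. Take the $L^d$ cubes of side $h$ with lower corners in $2h\{L,\dots,2L-1\}^d$. They lie in the unit ball and in $[0,1]^d$, and they are at distance at least $h$ from each other. Any two of their points satisfy $|x+x'|\ge1$. Put $p=\lceil1/\alpha\rceil$. In an infinite uniform sample, let $A_a=\{x_{a1},\dots,x_{ap}\}$ be the first $p$ points that fall in cube $a$. These points are independent and uniform in their cubes. If $\bigcup_aA_a$ is an SVP set, Lemma~\ref{lem:pack} with $\delta=\alpha h/(2\kappa)$ gives
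\begin{equation}\label{eq:packed}
\sum_a\Delta_a^{-2}\le CL^2/\alpha .
\end{equation}

On the other hand, for $a\ne b$,
\[
\|\bar k_a-\bar k_b\|_\Hk^2=\int\Bigl|\frac1p\sum_{j=1}^p\bigl(e^{\ii\xi\cdot x_{aj}}-e^{\ii\xi\cdot x_{bj}}\bigr)\Bigr|^2d\Lambda(\xi).
\]
Each summand has modulus at most $2\min(1,|\xi|)$. Because the cubes are translates of one another, its mean has modulus at most $2\min(1,|\xi|)\min(1,CL/|\xi|)$. By \eqref{eq:balanced},
\[
\E\Delta_a^2\le\frac4p+C\sum_{j\ge0}4^{-j}\Lambda'\{|\xi|\le2^jL\}\le C\alpha\log(2L).
\]
With probability at least $3/4$ we thus have $\sum_a\Delta_a^2\le CL^d\alpha\log(2L)$. On this event, the Cauchy--Schwarz inequality gives
\[
\sum_a\Delta_a^{-2}\ge\frac{cL^d}{\alpha\log(2L)} .
\]
As $d\ge3$, we can fix $L=L(d,\kappa)$ so large that this contradicts \eqref{eq:packed}.

The expected number of samples needed to fill all the clusters is at most $L^dph^{-d}$. So with probability at least $3/4$, they are filled by the first $n_0=\lceil4L^dph^{-d}\rceil\le C/\alpha$ samples. Subsets of SVP sets are SVP sets, so $n_0$ samples form an SVP set with probability at most $1/2$. Splitting $n$ samples into independent blocks gives the bound $2^{-\lfloor n/n_0\rfloor}$.
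\end{proof}

It remains to find a balanced scale. For radial kernels, a dilation is enough.

\begin{lemma}[Balance for radial kernels]\label{lem:radial}
Let $\varphi$ be as in \eqref{eq:mix}, with index $\gamma$. If $\psi'(1)\ge\theta\gamma\psi(1)$, then $\varphi(|x-x'|)$ is $(\gamma,\kappa)$-balanced on $\R^d$, with $\kappa$ depending only on $d$ and $\theta$.
\end{lemma}

\begin{proof}
Constants may depend on $d$. Put $z=\ell(t)^{-2}$. Then $\Lambda$ is the law of $\sqrt{2z}\,Z$, where $t$ is uniform on $(0,1)$ and $Z$ is an independent standard Gaussian vector. Hence $V\asymp\int_0^1\min(1,z)\,dt\asymp\psi(1)$. The matrix $\Sigma$ is a multiple of the identity, and
\[
\tr\Sigma\gtrsim\int_0^1\min(z,z^{-d/2})\,dt\gtrsim\int_0^1ze^{-z}\,dt=\tfrac12\psi'(1).
\]
This gives the first condition in \eqref{eq:balanced}.

Next let $\tilde\psi(r)=\E\psi(\sqrt2\,r|Z|)=\int(1-e^{-r^2|\xi|^2})\,d\Lambda$. Then $\tilde\psi(r)\ge r^\gamma\tilde\psi(1)$ for $r\le1$, and $\tilde\psi(1)\le V$. So
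\[
\Lambda'\{|\xi|\le R\}\lesssim\int\bigl(e^{-|\xi|^2/(4R^2)}-e^{-|\xi|^2}\bigr)d\Lambda=\tilde\psi(1)-\tilde\psi\bigl(\tfrac1{2R}\bigr)\le\gamma V\log(2R).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Restricting the kernel to a three-dimensional coordinate subspace cannot decrease $N(k)$, so we take $d=3$. For the first part, dilate so that $\psi'(1)\ge\frac12\gamma(\varphi)\psi(1)$, and apply Lemmas~\ref{lem:radial} and~\ref{lem:fail}.

For the second part we choose a linear change of variables. If $\Lambda$ is supported on a plane through the origin, then $k_x$ is constant along a line and $N(k)\le1$. Assume that it is not. For $3\times3$ matrices $B$ and $0<v\le1$, define
\[
\Psi(B)=\int\min(1,|B\xi|^2)\,d\Lambda,
\qquad
\Theta(v)=\min\{\Psi(B):\|B\|_{\mathrm{op}}\le1,\ \det B=v^3\}>0 .
\]
The average of $1-\cos\xi\cdot x$ over the sphere $|x|=v$ is comparable to $\min(1,v^2|\xi|^2)$. Hence $\Theta(v)\le\Psi(vI)=O(v^\gamma)$. By compactness, $\Psi$ is bounded away from zero on $\{\frac12\le\|B\|_{\mathrm{op}}\le1\}$. So there is $v_0>0$ such that all minimizers have norm below $\frac12$ when $v\le v_0$.

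Rescaling minimizers shows that $\Theta$ is nondecreasing, and that $\Theta(sv)\le s^2\Theta(v)$ for $v\le v_0$ and $1\le s\le2$. Thus $\log\Theta$ is a Lipschitz function of $\log v$ on $(0,v_0]$. Let $\alpha\le2$ be its best Lipschitz constant. Since $\Theta(v)=O(v^\gamma)$, we have $\alpha\ge\gamma$. Choose $v<v_0$ at which $\Theta$ is differentiable and $v\Theta'(v)\ge\alpha\Theta(v)/2$, and let $B$ be a minimizer for this $v$.

The kernel $k(B^\top x,B^\top x')$ corresponds to the image $\Lambda_B$ of $\Lambda$ under $B$. From now on, $\Lambda'$, $\Sigma$ and $V=\Theta(v)$ refer to $\Lambda_B$. For matrices $P$ near the identity,
\[
\Theta\bigl(v(\det P)^{1/3}\bigr)\le\Psi(PB)\le\tr(P\Sigma P^\top)+\Lambda_B\{|\xi|>1\},
\]
with equality at $P=I$. The two outer expressions are differentiable at $P=I$, so their derivatives there agree. This gives
\[
\Sigma=\tfrac16v\Theta'(v)I\succeq\tfrac1{12}\alpha VI .
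\]
For $R\ge1$ and $r=1/(2R)$, we also have $\Psi(rB)\ge\Theta(rv)\ge r^\alpha V$. Therefore
\[
\tfrac34\Lambda'\{|\xi|\le R\}\le\Psi(B)-\Psi(rB)\le\alpha V\log(2R).
\]
The transformed kernel is thus $(\alpha,12)$-balanced, and Lemma~\ref{lem:fail} gives $N(k)\le C/\alpha\le C/\gamma$. This includes the torus, because the images of the random points under $B^\top$ are almost surely distinct modulo $\mathbf{Z}^3$.
\end{proof}

\subsection{Reductions for distance kernels}

\begin{lemma}[Small-scale limit]\label{lem:zoom}
Let $k=\varphi(|x-x'|)$ on $\R^d$, and suppose $\psi(r)\sim br^\gamma$ as $r\to0$, with $b>0$ and $0<\gamma<2$. Then $N(k)\le N(k_\gamma)+1$.
\end{lemma}

\begin{proof}
Let $A\subset\R^d\setminus\{0\}$ have $|A|+1\le N(k)$. For $t>0$, the inverse Gram matrix of $\{0\}\cup tA$ is diagonally dominant, and hence so is its principal submatrix indexed by $tA$. That submatrix is the inverse of the Schur complement with entries
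\[
\varphi(t|x-x'|)-\varphi(t|x|)\varphi(t|x'|)=bt^\gamma\bigl(k_\gamma(x,x')+o(1)\bigr)\qquad(t\to0).
\]
Letting $t\to0$ shows that $A$ is an SVP set for $k_\gamma$.
\end{proof}

We say that the \emph{minimum principle} holds for $n$ points if, for all $m\le n$, all distinct $z_1,\dots,z_m\in\R^d$ and all $w_j>0$, every global minimizer of $\sum_jw_j|x-z_j|^\gamma$ is one of the $z_j$.

\begin{lemma}[From the minimum principle to SVP]\label{lem:kelvin}
If the minimum principle holds for $n$ points, then $N(k_\gamma)\ge n$.
\end{lemma}

\begin{proof}
Let $|A|\le n$, fix $x\in A$, and put $D=(A\cup\{0\})\setminus\{x\}$. For $b\in D$, let $b'=(b-x)/|b-x|^2$. Then
\[
|b'|=\frac1{|b-x|},\qquad|a'-b'|=\frac{|a-b|}{|a-x|\,|b-x|}.
\]
Let $Z=\{b':b\in D\}\cup\{0\}$, and let $\pi$ maximize $\sum_{z,\tilde z\in Z}\pi(z)\pi(\tilde z)|z-\tilde z|^\gamma$ over probability vectors. Call the maximum $\lambda>0$. By the optimality conditions, $U=\sum_z\pi(z)|\cdot-z|^\gamma$ equals $\lambda$ on the support of $\pi$ and is at most $\lambda$ on the rest of $Z$.

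Suppose that the support is a proper subset of $Z$. Then it has at most $n$ points, so the minimum principle gives $U>\lambda$ off the support, a contradiction. Thus $U=\lambda$ on all of $Z$.

Set $\omega_b=\pi(b')|b-x|^{-\gamma}/\lambda\ge0$. The equation $U(0)=\lambda$ says that $\sum_{b\in D}\omega_b=1$. The equations $U(a')=\lambda$ say that
\[
q(a):=|x-a|^\gamma-\sum_{b\in D}\omega_b|b-a|^\gamma=\pi(0)/\lambda\qquad(a\in D).
\]
Hence $k_\gamma(x,a)-\sum_b\omega_bk_\gamma(b,a)=q(0)-q(a)=0$ for all $a\in D$. Since $k_\gamma(0,\cdot)=0$, the leave-one-out prediction at $x$ has the weights $\omega_b$, $b\in A\setminus\{x\}$. They are nonnegative and sum to at most one, so Proposition~\ref{prop:basic} applies.
\end{proof}

These two lemmas settle Theorem~\ref{thm:plane} outside the plane. For $d=1$ and $\gamma<1$, the function $\sum_jw_j|x-z_j|^\gamma$ is strictly concave on each interval that contains no $z_j$. So the minimum principle holds for all $n$.

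For $d\ge3$, the lower bound follows from Lemma~\ref{lem:zoom} and Theorem~\ref{thm:suff}, applied to $e^{-r^\gamma}$, whose index is $\gamma$ (Appendix~\ref{app:cor}). For the upper bound we may take $d=3$. Up to a constant factor, $|\xi|$ then has distribution $s^{-1-\gamma}ds$ under $\Lambda$. In this normalization $V\asymp1/\gamma$, $\Sigma=I/(3(2-\gamma))$ and $\Lambda'\{|\xi|\le R\}\le1+\log R$. So $k_\gamma$ is $(\gamma,C)$-balanced, and Lemma~\ref{lem:fail} applies.

\subsection{Lower bound in the plane}
By Lemma~\ref{lem:kelvin}, it suffices to prove the following.

\begin{lemma}[Planar minimum principle]\label{lem:mp}
In $\R^2$, for small $\gamma$, the minimum principle holds for $n$ points whenever $n\le c\gamma^{-1}\log(1/\gamma)$.
\end{lemma}

\begin{proof}
Suppose that a sum with $n$ terms is minimized at a point other than the $z_j$, which we take to be the origin. Put $M=n\gamma$. We must show that $M\gtrsim\log(1/\gamma)$, so we may assume $M\le\log(1/\gamma)$. Write $B_r$ for the disc of radius $r$ about the origin.

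\emph{Normalization.} The function
\[
U(x)=\sum_j\frac{w_j}\gamma\bigl(|x-z_j|^\gamma-|z_j|^\gamma\bigr)
\]
is nonnegative, is $O(|x|^2)$ near the origin, and is $O(|x|^\gamma)$ at infinity. So $U(x)/|x|$ attains a positive maximum. After dilating and rescaling the weights, we have
\[
0\le U(x)\le|x|\ \text{ for all }x,\qquad U(x^*)=|x^*|=1\ \text{ for some }x^* .
\]
Each term of $U$ is subharmonic, since $\Delta|x|^\gamma=\gamma^2|x|^{\gamma-2}$. Apply the sub-mean value inequality to all terms except the $j$th, and use $U(z_j)\ge0$. This gives
\begin{equation}\label{eq:mean}
\text{the mean of $U$ on }\{|x-z_j|=r\}\text{ is at least }w_jr^\gamma/\gamma .
\end{equation}
Taking $r=|z_j|$ yields
\begin{equation}\label{eq:weights}
w_j\le2\gamma|z_j|^{1-\gamma}.
\end{equation}

\emph{Regularization.} Let $\eta=\sqrt\gamma$ and
\[
W(x)=U(x)+\eta+\sum_j\frac{w_j}\gamma\Bigl(\frac12-|x-z_j|^\gamma\Bigr)_+^2\ \ge\ \eta .
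\]
The function $\beta(\tau)=\tau+(\frac12-\tau)_+^2$ is $C^1$, is at least $\frac14$, and equals $\frac14+\tau^2$ for $\tau\le\frac12$. Hence $W$ is continuous and locally in $H^1$, and its distributional Laplacian is a locally integrable function with
\[
0\le\Delta W\le2\gamma\sum_jw_j|x-z_j|^{\gamma-2}.
\]
We claim that, for every $j$,
\begin{equation}\label{eq:Ij}
I_j:=\gamma w_j\int_{B_3}\frac{|x-z_j|^{\gamma-2}}{W(x)}\,dx\le C\gamma .
\end{equation}
If $|z_j|>4$, then \eqref{eq:weights} gives $I_j\le C\gamma^2/\eta\le C\gamma$.

Suppose that $|z_j|\le4$, so that $B_3$ lies within distance $7$ of $z_j$. Let $\sigma(r)$ be the oscillation of $U$ on the circle $|x-z_j|=r$, and let $d_l=|z_l-z_j|$. Since $(a^\gamma-b^\gamma)/\gamma\le a^\gamma\log(a/b)$ for $a\ge b>0$,
\[
\sigma(r)\le\sum_{l\ne j}w_l(r+d_l)^\gamma\log\frac{r+d_l}{|r-d_l|}.
\]
For $r\le7$, \eqref{eq:weights} gives $w_l(r+d_l)^\gamma\le2\gamma(7+d_l)$. Also,
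\[
\int_0^7\log\frac{r+d_l}{|r-d_l|}\,\frac{dr}r=\int_0^{7/d_l}\log\frac{1+s}{|1-s|}\,\frac{ds}s\le\frac C{7+d_l}.
\]
It follows that $\int_0^7\sigma(r)\,dr/r\le CM$.

Call a radius $r\le7$ \emph{bad} if $\sigma(r)>w_j/(8\gamma)$. By Markov's inequality, the bad radii have measure at most $CM\gamma/w_j$ with respect to $dr/r$. Since $W\ge\eta$, their contribution to $I_j$ is at most $C\gamma^2M/\eta\le C\gamma$. On each remaining circle, \eqref{eq:mean} gives
\[
W\ge\frac{w_j}\gamma\Bigl(\beta(r^\gamma)-\frac18\Bigr)\ge\frac{w_j}{8\gamma}.
\]
These circles contribute at most $16\pi\gamma^2\int_0^7r^{\gamma-1}dr\le C\gamma$. This proves \eqref{eq:Ij}.

\emph{Logarithmic gradient estimate.} Let $v=\log W$. Fix a smooth cutoff $0\le\chi\le1$ that is supported in $B_3$ and equals $1$ on $B_2$. Integration by parts gives
\[
\int\chi^2\frac{\Delta W}W=\int\chi^2|\nabla v|^2-2\int\chi\,\nabla\chi\cdot\nabla v\ge\frac12\int\chi^2|\nabla v|^2-2\int|\nabla\chi|^2 .
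\]
The left side is at most $2\sum_jI_j\le CM$. Therefore
\[
\mathcal D:=\int_{B_2}|\nabla v|^2\le C(1+M).
\]

\emph{Comparison of two scales.} Let $v_r$ be the mean of $v$ over $B_r$. On the unit disc centered at $x^*$, the function $U$ has mean at least $1$ and is at most $2$. So $U\ge\frac12$ on at least a third of this disc. The Poincar\'e inequality on $B_2$ then gives
\[
v_2\ge-\log2-C\sqrt{\mathcal D}.
\]

On $B_\eta$ we have $U\le\eta$. The $j$th correction term in $W$ is supported within distance $2^{-1/\gamma}$ of $z_j$. If this support meets $B_\eta$, then $|z_j|\le1$, and the term is at most $1$ by \eqref{eq:weights}. For small $\gamma$, the mean of $W$ on $B_\eta$ is thus at most $2\eta+n4^{-1/\gamma}\eta^{-2}\le3\eta$. By Jensen's inequality, $v_\eta\le\log(3\eta)$.

Finally, by the Cauchy--Schwarz inequality, the means of $v$ on the circles of radii $2s$ and $\eta s$ differ by at most $\sqrt{\mathcal D\log(2/\eta)/(2\pi)}$ for $0<s<1$. Integrating against $2s\,ds$ gives the same bound for $|v_2-v_\eta|$. Combining these estimates,
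\[
\log\frac1{6\eta}\le C\sqrt{(1+M)\log(2/\eta)} .
\]
Since $\eta=\sqrt\gamma$, this forces $M\gtrsim\log(1/\gamma)$ for small $\gamma$.
\end{proof}

\subsection{Upper bound in the plane}
Identify $\R^2$ with the complex plane. The next lemma completes the proof of Theorem~\ref{thm:plane}.

\begin{lemma}[Concentric polygons]\label{lem:rings}
Let $\epsilon=1/5000$, $p=\lceil1/(\epsilon\gamma)\rceil$ and $J=\lceil\log(1/\gamma)\rceil+1$. For small $\gamma$, the union of the polygons $A_i=\{2^i\omega:\omega^p=1\}$, $1\le i\le J$, is not an SVP set for $k_\gamma$.
\end{lemma}

\begin{proof}
By rotational symmetry, $Q\one$ takes a constant value $a_i/p$ on $A_i$. A diagonally dominant $Q$ has nonnegative row sums, so it suffices to show that $a_J<0$.

Let $G_{ij}$ be the average of $k_\gamma$ over $A_i\times A_j$. Then $Ga=\one$. With $h(z)=p^{-1}\sum_{\omega^p=1}|1-z\omega|^\gamma$, we have
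\[
G_{ij}=2^{\gamma\min(i,j)}-H_{ij},\qquad H_{ij}=2^{\gamma\max(i,j)}\bigl(h(2^{-|i-j|})-1\bigr).
\]
Let $P$ be the difference matrix, defined by $(Pu)_i=u_i-u_{i-1}$ with $u_0=0$, and put
\[
S=PGP^\top=\diag\bigl(2^\gamma,\ 2^{2\gamma}-2^\gamma,\ \dots,\ 2^{J\gamma}-2^{(J-1)\gamma}\bigr)-PHP^\top .
\]
Since $P\one=e_1$, we have $a=P^\top S^{-1}e_1$, and so $a_J=(S^{-1})_{J1}$.

We now estimate $H$ as $\gamma\to0$, noting that $2^{J\gamma}\to1$. Use $\prod_{\omega\ne1}|1-\omega|=p$, the bound $\sum_{\omega\ne1}\log^2|1-\omega|=O(p)$, and $0\le e^u-1-u\le u^2$ for $u\le1$. These give
\[
h(1)=1-\frac1p+\frac{\gamma\log p}p+O(\gamma^2).
\]
For $0<z\le\frac12$, write $(1-z)^{\gamma/2}=\sum_mb_mz^m$, where $b_0=1$, $b_1=-\gamma/2$ and $|b_m|\le\gamma/(2m)$ for $m\ge1$. Then
\[
h(z)=\sum_{m\equiv m'\ (\mathrm{mod}\ p)}b_mb_{m'}z^{m+m'}=1+\frac{\gamma^2z^2}4+\sum_{m\ge2}b_m^2z^{2m}+O(z^p).
\]
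The last sum is at most $\frac1{12}\cdot\frac14\gamma^2z^2$, and $z^p=o(\gamma^2z^2)$ uniformly in $z$. For small $\gamma$ we conclude that
\[
|H_{ii}|\le2\epsilon\gamma,\qquad0.9\le\frac{H_{ij}}{\frac14\gamma^24^{-|i-j|}}\le1.1\quad(i\ne j).
\]
Consequently,
\[
S_{ii}\ge\frac\gamma2,\qquad S_{JJ}\le\gamma,\qquad|S_{i,i\pm1}|\le3\epsilon\gamma,\qquad|S_{ij}|\le2\gamma^24^{-|i-j|}\quad(|i-j|\ge2),
\]
and
\[
S_{J1}=H_{J-1,1}-H_{J1}\ge\tfrac12\gamma^24^{-(J-1)} .
\]

Define $T_{ij}=4^{i-j}S_{ij}/S_{ii}$ for $i\ne j$, and $T_{ii}=0$. Then $I+T$ is obtained from $S$ by positive diagonal scalings, so $((I+T)^{-1})_{J1}$ has the sign of $a_J$. Split $T=T_1+T_2$, where $T_1$ is the tridiagonal part. The entries of $T_1$ are at most $24\epsilon$ in absolute value, those of $T_2$ are at most $4\gamma$, and $(T_2)_{J1}\ge\gamma/2$.

Since $J\gamma\to0$, all absolute row and column sums of $T$ and $T_1$ are at most $\theta=1/100$. So the entries of
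\[
T^m-T_1^m=\sum_{l=0}^{m-1}T^lT_2T_1^{m-1-l}
\]
are at most $4\gamma m\theta^{m-1}$ in absolute value. Also, $(T_1^m)_{J1}=0$ for $m<J-1$. The Neumann series now gives
\[
\bigl((I+T)^{-1}\bigr)_{J1}\le-\frac\gamma2+4\gamma\sum_{m\ge2}m\theta^{m-1}+\sum_{m\ge J-1}\theta^m\le-\frac\gamma2+\frac\gamma{10}+2\gamma^4<0.\qedhere
\]
\end{proof}

\section{Discussion}
The SVM and the interpolant can be made to agree on all data sets of size $n$, with no assumption on how the data were generated. For translation-invariant kernels in dimension three or more, this requires a H\"older exponent of order at most $1/n$, and standard kernels attain that order. The exceptional role of the plane is visible in the formula $\Delta|x|^\gamma=\gamma(\gamma+d-2)|x|^{\gamma-2}$. For small $\gamma$, the coefficient is negative on the line, of order $\gamma^2$ in the plane, and of order $\gamma$ in each higher dimension.

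We have not optimized any constants. We also leave two questions open. The first is whether the logarithm in Corollary~\ref{cor:plane} is needed for Mat\'ern and exponential power kernels. Our matching lower bound uses Kelvin inversion and applies only to distance kernels. The second is whether the bound $N(k)\lesssim1/\gamma$ holds for H\"older kernels on $\R^3$ that have no translation structure.

\appendix
\section{Proofs of Corollaries \ref{cor:ex} and \ref{cor:plane}}\label{app:cor}
Both profiles in \eqref{eq:examples} are of the form \eqref{eq:mix}. For the first, this is because $s\mapsto e^{-s^{\gamma/2}}$ is completely monotone. The second is a mixture by definition. Their ratios $\psi(r)/r^\gamma$ are, respectively,
\[
\frac{1-e^{-r^\gamma}}{r^\gamma}
\qquad\text{and}\qquad
\frac1{\Gamma(\gamma/2)}\int_0^\infty\bigl(1-e^{-1/(4s)}\bigr)s^{\gamma/2-1}e^{-r^2s}\,ds .
\]
Both are decreasing in $r$ and have a finite positive limit at $r=0$. So both kernels have index exactly $\gamma$, and both satisfy $\psi(r)\sim br^\gamma$ for some $b>0$. Their values of $\psi'(1)$ are
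\[
\frac\gamma e\qquad\text{and}\qquad\frac1{2\Gamma(\gamma/2)}\int_0^\infty e^{-1/(4s)}s^{\gamma/2-2}e^{-s}\,ds .
\]
In both cases $\psi'(1)\gtrsim\gamma\ge\gamma\psi(1)$.

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
The first part is a special case of Theorem~\ref{thm:conv}. The second follows from Theorem~\ref{thm:suff} and Lemmas~\ref{lem:radial} and~\ref{lem:fail}. For the third, Theorem~\ref{thm:conv} bounds the exponent by $C/n$, and Theorem~\ref{thm:suff} shows that $\exp(-|x-x'|^{c/n})$ has SVP number at least $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:plane}]
The lower bound follows from Theorem~\ref{thm:suff}. The upper bound follows from Lemmas~\ref{lem:zoom} and~\ref{lem:rings}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ardeshir} N. Ardeshir, C. Sanford and D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. \emph{NeurIPS}, 2021. arXiv:2105.14084.
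\bibitem{BD} A. Beurling and J. Deny. Espaces de Dirichlet. I. Le cas \'el\'ementaire. \emph{Acta Math.} 99, 1958.
\bibitem{Bjorck} G. Bj\"orck. Distributions of positive mass, which maximize a certain generalized energy integral. \emph{Ark. Mat.} 3, 1956.
\bibitem{Cao} Y. Cao, Q. Gu and M. Belkin. Risk bounds for over-parameterized maximum margin classification on sub-Gaussian mixtures. \emph{NeurIPS}, 2021.
\bibitem{DM} M. Deza and H. Maehara. Metric transforms and Euclidean embeddings. \emph{Trans. Amer. Math. Soc.} 317, 1990.
\bibitem{Eisenbaum} N. Eisenbaum. On the infinite divisibility of squared Gaussian processes. \emph{Probab. Theory Related Fields} 125, 2003.
\bibitem{GM} A. Giannopoulos and V. Milman. Extremal problems and isotropic positions of convex bodies. \emph{Israel J. Math.} 117, 2000.
\bibitem{Hsu} D. Hsu, V. Muthukumar and J. Xu. On the proliferation of support vectors in high dimensions. \emph{AISTATS}, 2021. arXiv:2009.10670.
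\bibitem{Kaushik} C. Kaushik, A. D. McRae, M. A. Davenport and V. Muthukumar. New equivalences between interpolation and SVMs: kernels and structured features. arXiv:2305.02304, 2023.
\bibitem{MMS} S. Mart\'inez, G. Michon and J. San Mart\'in. Inverse of strictly ultrametric matrices are of Stieltjes type. \emph{SIAM J. Matrix Anal. Appl.} 15, 1994.
\bibitem{McRae} A. D. McRae, S. Karnik, M. A. Davenport and V. Muthukumar. Harmless interpolation in regression and classification with structured features. \emph{AISTATS}, 2022. arXiv:2111.05198.
\bibitem{Moser} J. Moser. On Harnack's theorem for elliptic differential equations. \emph{Comm. Pure Appl. Math.} 14, 1961.
\bibitem{Muthukumar} V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu and A. Sahai. Classification vs regression in overparameterized regimes: does the loss function matter? \emph{J. Mach. Learn. Res.} 22, 2021. arXiv:2005.08054.
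\bibitem{Paccolat} J. Paccolat, S. Spigler and M. Wyart. How isotropic kernels perform on simple invariants. arXiv:2006.09754, 2020.
\bibitem{Sasaya} K. Sasaya. Some inequalities between Ahlfors regular conformal dimension and spectral dimensions for resistance forms. arXiv:2211.11473, 2022.
\bibitem{Sch37} I. J. Schoenberg. On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space. \emph{Ann. of Math.} 38, 1937.
\bibitem{Sch38} I. J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 1938.
\bibitem{Sejdinovic} D. Sejdinovic, B. Sriperumbudur, A. Gretton and K. Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \emph{Ann. Statist.} 41, 2013.
\bibitem{Wang} K. Wang and C. Thrampoulidis. Binary classification of Gaussian mixtures: abundance of support vectors, benign overfitting and regularization. arXiv:2011.09148, 2020.
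\end{thebibliography}

\end{document}
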